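\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Zn}{\mathcal{Z}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\check S}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\title{The Local Max-Entropy Principle counts\\ Quantum States on Random Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local max-entropy principle optimises a Bethe-Kikuchi entropy over consistent
beliefs of given mean energy. Peltre \cite{Peltre} showed that its solutions are
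equilibria of belief propagation, and that energy and temperature need not
determine each other, the entropy not being concave. For classical variables on a
graph, this entropy has an exact meaning. By theorems of Bowen
\cite{Bowen1,Bowen2} and Vontobel \cite{Vontobel}, it is the growth rate of the
mean number of configurations with given local statistics on a random cover. Their
proofs count types, which has no direct analogue for non-commuting observables on
overlapping regions. Quantum cluster entropies and cavity equations have instead
served as approximations or bounds \cite{Morita,LSS,PH,Cao}, and related covering
formulas have been studied for tensor networks \cite{HV} and unitary
representations \cite{Austin}.

We prove the counting theorem for finite-dimensional quantum spins on any finite
connected graph $K$. Take finitely many observables of finite range, commuting or
not, and consider the largest dimension of a subspace on which their densities are
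close to given values, on a uniformly random cover of $K$ of large degree. The mean
of this dimension grows at an exponential rate, which is the decreasing limit of the
local max-entropy principles built from von Neumann entropies of balls in the
covering tree. The formula holds where the rate is not concave, and so cannot be
recovered from a free energy by Legendre duality.

Bowen's formula for the $f$-invariant thereby extends to every invariant quantum
state on the tree. Every such state of finite Bethe-Kikuchi entropy is moreover a
limit, with convergence of entropies, of equilibria of quantum belief propagation
for finite-range interactions. The counting results are annealed: they concern the
mean over covers.
\end{abstract}

\section{Local quantum systems: trees and covers}

Let $K$ be a finite connected graph with vertex set $\Om$ and a non-empty set $K_1$
of oriented edges. Loops and multiple edges are allowed. Each vertex carries a spin
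$\C^{q_i}$ with $q_i \geq 1$, and we put $q = \prod_i q_i$. Factor graphs are
included by taking $q_i = 1$ on factors.

The \emph{covering tree} $T$ of $K$ has a free action of $G = \pi_1(K)$ with
quotient $K$. Sums over $i \in \Om$ and $e \in K_1$ refer to fixed lifts in $T$.
An edge $e$ of $T$ separates two half-trees, $L_e$ rooted at its tail and $R_e$
rooted at its head. The \emph{branches} at a vertex $i$ are the components of
$T \setminus \{i\}$. Up to translation, the branches at the vertices $i\in\Om$ are
exactly the $L_e$ and $R_e$ for $e \in K_1$. If $X$ is a half-tree, $X^r$ is the set
of its vertices at distance less than $r$ from its root. The ball of radius $r$
around a vertex, and the intersection of two adjacent balls, are
\[
 B_r(i) = \{i\} \cup \bigcup_{X \text{ branch at } i} X^r,
 \qquad B_r(e) = L_e^r \cup R_e^r .
\]

\emph{Local observables} generate the $C^*$-algebra
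$\A = \bigotimes_{i \in T} M_{q_i}$, and $\I$ denotes the weakly compact set of its
$G$-invariant states. We fix self-adjoint observables $h = (h^1,\dots,h^d)$
supported on a finite subtree $A$. Every $\beta \in \R^d$ defines a formal
Hamiltonian $H$, and for each vertex or edge $a$ the part of $H$ which meets $a$:
\[
 H = \sum_{g \in G} g(\beta \cdot h), \qquad
 V_a = \sum_{g \,:\, a \in gA} g(\beta \cdot h).
\]

A \emph{cover} of degree $n$ is a family $\pi$ of permutations $\pi_e$ of
$[n]=\{1,\dots,n\}$. Its vertex set is $\Om \times [n]$, and an edge $e$ from $i$ to
$j$ lifts to the edges from $(i,s)$ to $(j,\pi_e(s))$. Its spin space has dimension
$q^n$, and $\E$ is the mean over uniform $\pi$. There are $n$ \emph{charts}, that is
graph maps $\phi$ from $T$ to the cover which lie over $K$. A chart is determined by
the image of any one vertex. If $y$ is supported on a given finite subtree, $\phi(y)$
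is its copy on the cover when $\phi$ is injective on that subtree, and $0$ otherwise.
The \emph{density} of $y$ is $\bar y_\pi = \frac1n \sum_\phi \phi(y)$. In norm,
densities commute up to $O(1/n)$ with each other and with local observables.

\emph{Entropies} are von Neumann entropies. We write $S(\cdot|\cdot)$,
$I(\cdot:\cdot)$ and $D(\cdot\|\cdot)$ for conditional entropy, mutual information
and relative entropy. We use strong subadditivity, data processing, and the
convergence of $D$ along increasing subalgebras \cite[ch.~5]{OP}. We also use the
Alicki-Fannes bound \cite{Winter}: $S(X|Y)$ is uniformly continuous in trace norm,
with a modulus depending only on $\dim X$.

\emph{Equilibrium states} are KMS states at inverse temperature $1$. We recall two
facts, valid for bounded finite-range interactions on graphs of bounded degree.
First, a positive functional $\omega$ is KMS for $H$ if and only if
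\begin{equation}\label{eeb}
 \omega(x^*[H,x]) \;\geq\; (1+t)\,\omega(x^*x) - \e^{t}\,\omega(xx^*)
\end{equation}
for all local $x$ and $t \in \R$. This is the linearised form of the
Roepstorff-Araki-Sewell inequality \cite[thms 5.3.15 and 6.2.4]{BR}. KMS states are
faithful, as $\A$ is simple.

Second, let $\omega$ be KMS for $H$, with GNS vector $\psi_\omega$, modular operator
$\Delta$ and modular conjugation $J$. For a local self-adjoint $V$, the vector
\begin{equation}\label{dyson}
 \sum_{k \geq 0} (-1)^k \int_{0 \leq t_1 \leq \dots \leq t_k \leq 1/2}
 \Delta^{t_1} V \Delta^{t_2 - t_1} V \cdots \Delta^{t_k - t_{k-1}} V \psi_\omega \; dt
\end{equation}
is cyclic and separating and lies in the natural cone, so it has the same $J$. It
defines an unnormalised KMS functional $\omega^V$ for $H+V$, and
\[
 (\omega^V)^{V'} = \omega^{V+V'}, \quad
 (\omega_1 \otimes \omega_2)^{V_1+V_2} = \omega_1^{V_1} \otimes \omega_2^{V_2}, \quad
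 D(\omega \| \omega^V) = \omega(V).
\]
If the factors $V$ of the integrand are replaced by $a_1,\dots,a_k$, its norm is at
most $\|\psi_\omega\|\prod\|a_l\|$. See \cite{Araki}, \cite[\S 5.4.1]{BR} and
\cite[thm 5.1]{DJP}. In finite dimension, $\omega^V$ has density
$\exp(\ln\omega - V)$.

\section{Max-entropy principles and Bethe states}

Let $\Gamma_r$ be the compact convex set of \emph{consistent beliefs} of radius
$r\geq1$. These are the equivariant families $p$ of density matrices on the balls
$B_r(i)$ which agree on every $B_r(e)$. The set $\Gamma_r$ is finite-dimensional, and
its elements need not extend to states on $T$.

\begin{Definition}
The \emph{Bethe-Kikuchi entropy} of $p \in \Gamma_r$, and that of $\rho \in \I$, are
\[
 \cS_r(p) = \sum_{i \in \Om} S(p_{B_r(i)}) - \sum_{e \in K_1} S(p_{B_r(e)}),
 \qquad
 \cS(\rho) = \inf_r \cS_r(\rho) \in [-\infty,\infty).
\]
\end{Definition}

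The function $\cS$ is upper semicontinuous. When $K$ has one vertex and $\rho$ is
diagonal, it is Bowen's $f$-invariant \cite{Bowen1}. Given $u \in \R^d$, we compare
three problems. Maxima over empty sets are $-\infty$.

\begin{Problem}\label{pb-local}
For $r$ so large that $A$ lies in a ball of radius $r$, find
\[ s_r(u) = \max\{\cS_r(p) : p \in \Gamma_r,\ p(h) = u\}. \]
\end{Problem}

\begin{Problem}\label{pb-tree}
Find $s(u) = \max\{\cS(\rho) : \rho \in \I,\ \rho(h) = u\}$.
\end{Problem}

\begin{Problem}\label{pb-count}
Let $N_\pi(h,u,\eps)$ be the largest dimension of a subspace whose unit vectors
$\zeta$ all satisfy $\sum_j \|(\bar h^j_\pi - u_j)\zeta\|^2 \leq \eps$. Find the
exponential growth rate of $\E\, N_\pi(h,u,\eps)$.
\end{Problem}

Problem \ref{pb-local} is the quantum form of the local max-entropy principle of
\cite{Peltre}, restricted to maxima. In problem \ref{pb-count}, $N_\pi$ is the number
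of eigenvalues of $\sum_j (\bar h^j_\pi - u_j)^2$ in $[0,\eps]$. It counts energy
levels in a window when $d=1$, and measures a quantum macrostate in the spirit of
\cite{DMN} in general. The three problems will be linked through the following
states.

\begin{Definition}
A state $\rho \in \I$ is a \emph{Bethe state} at $\beta \in \R^d$ if it is KMS for
$H$ and if removing the interaction across any edge leaves a product:
\begin{equation}\label{edge}
 \rho^{-V_e} = z_e \; \omega_{L_e} \otimes \omega_{R_e}
\end{equation}
for some $z_e > 0$ and some states $\omega_X$ on half-trees, called \emph{messages}.
\end{Definition}

If $i$ is an endpoint of $e$, then $V_i - V_e$ is supported on the side of $e$
containing $i$. Hence $\rho^{-V_i}$ is a product across each edge at $i$, with the
same far factor as in \eqref{edge}. It is KMS for a dynamics acting trivially on $i$,
so its factor at $i$ is tracial:
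\begin{equation}\label{vertex}
 \rho^{-V_i} = z_i \; \tr_i \otimes \bigotimes_{X \text{ branch at } i} \omega_X .
\end{equation}
Comparing the two formulas at the tail $i$ of $e$ gives the fixed point equation of
belief propagation,
\begin{equation}\label{bp}
 \omega_{L_e} \;\propto\; \Big(\tr_i \otimes \bigotimes_{X \neq R_e} \omega_X\Big)^{V_i - V_e},
\end{equation}
and likewise at the head.

To reach the non-concave part of $s$, we use the quadratic ensembles known in
classical statistical mechanics \cite{CETT}. For a real polynomial
$\Psi(u) = \kappa|u|^2 + b \cdot u + c$ on $\R^d$, put
\[
 \Phi_\pi = n\,\Psi(\bar h_\pi), \qquad \Zn_n = \E \tr \e^{-\Phi_\pi}, \qquad
 M(\Psi) = \max_{\rho \in \I}\,\big[\cS(\rho) - \Psi(\rho(h))\big].
\]
The maximum is finite, because the tracial state has $\cS = \ln q$.

\section{Counting theorems}

The three problems have the same answer, for all $K$ and $h$ as in section 1.

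\begin{Theorem}\label{thm-count}
For every $u \in \R^d$, the sequence $s_r(u)$ decreases to $s(u)$, and
\[
 \lim_{\eps \to 0} \liminf_{n \to \infty} \frac1n \ln \E\, N_\pi(h,u,\eps)
 = \lim_{\eps \to 0} \limsup_{n \to \infty} \frac1n \ln \E\, N_\pi(h,u,\eps) = s(u).
\]
\end{Theorem}

\begin{Theorem}\label{thm-state}
Every invariant state $\rho$ satisfies
\[
 \cS(\rho) = \inf_{h,\ \eps>0}\ \limsup_{n \to \infty} \frac1n \ln \E\, N_\pi(h,\rho(h),\eps),
\]
where $h$ runs over finite families of local self-adjoint observables. If $\cS(\rho)$
is finite, then $\rho$ is a weak limit of Bethe states $\rho_k$, for finite-range
interactions depending on $k$, with $\cS(\rho_k) \to \cS(\rho)$.
\end{Theorem}

\begin{Theorem}\label{thm-quad}
Let $\Psi(u) = \kappa|u|^2 + b \cdot u + c$.
\begin{itemize}
\item[(a)] Every $\rho$ attaining $M(\Psi)$ is a Bethe state at
$\beta = \nabla\Psi(\rho(h))$.
\item[(b)] $\frac1n \ln \Zn_n$ converges to $M(\Psi)$.
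\end{itemize}
\end{Theorem}

Theorems \ref{thm-count} and \ref{thm-state} will follow from theorem
\ref{thm-quad}. We prove (a) by rewiring copies of the tree, the upper bound in (b)
by a cavity argument, and the lower bound by building a cover out of measurement
outcomes. Four lemmas are needed.

The first is a quantum version of Bowen's splitting inequality \cite{Bowen1}, with
random regions. Consider an invariant state, and suppose that each spin is a tensor
product of finitely many \emph{particles}. Single out some orbits of particles,
possibly none, in which the state is diagonal. Their values form a classical field
$\xi = (\xi_i)$. A \emph{decomposition} $\Rg$ assigns to every other particle a finite
subtree containing its vertex, depending equivariantly on finitely many values of
$\xi$. The \emph{bag} $\Rg_a$ of a vertex or edge $a$ is the set of particles whose
subtree contains $a$. For $\ell$ so large that $\xi_{B_\ell(a)}$ determines $\Rg_a$, put
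\[
 F_\ell(\Rg) = \sum_{i \in \Om} S(\Rg_i, \xi_{B_\ell(i)}) - \sum_{e \in K_1} S(\Rg_e, \xi_{B_\ell(e)}).
\]

\begin{Lemma}\label{lem-bags}
(a) $F_\ell(\Rg)$ is non-increasing in $\ell$. Its limit $F(\Rg)$ does not increase
when subtrees are enlarged, and $\cS = \inf_\Rg F(\Rg)$. Moreover
$\cS_{r+1} \leq \cS_r \leq \ln q$ on $\Gamma_{r+1}$.

(b) Suppose that the bags are identified with fixed systems $X_a$, in a way depending
equivariantly on finitely many values of $\xi$. Suppose also that for each endpoint
$i$ of $e$, the system $X_e$ is a tensor factor of $X_i$ determined by $\xi_i$. Then
$\cS \leq \sum_i S(X_i,\xi_i) - \sum_e S(X_e)$.
\end{Lemma}

\begin{proof}[Proof of lemma \ref{lem-bags}]
Suppose that the subtree of a particle $x$ contains one endpoint of an edge $e$ but
not the other endpoint $i$. Extend it along $e$, and do the same for all translates.
Since $G$ acts freely, exactly one vertex term and one edge term change. The total
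change is
\begin{equation}\label{step}
 S(x \,|\, \Rg_i, \xi_{B_\ell(i)}) - S(x \,|\, \Rg_e, \xi_{B_\ell(e)}) \leq 0,
\end{equation}
by strong subadditivity. If the step is made only on a cylinder event of $\xi$, take
$\ell$ so large that both terms determine this event. The change is then its
probability times \eqref{step} conditioned on it. Every enlargement is a finite
sequence of such steps. Passing from $\ell$ to $\ell+1$ is a sequence of the same
steps applied to the classical particles.

Without a classical field, $\cS_r$ is the value of $F$ when all subtrees are balls of
radius $r$, and singletons give at most $\ln q$. The steps leading to radius $r+1$
only involve marginals of $\Gamma_{r+1}$. With a classical field, balls of radius
$r\leq\ell$ give a value of $F_\ell$ between $\cS_\ell$ and $\cS_r$. As every
decomposition can be enlarged to balls, (a) follows.

In (b), $F_\ell$ is defined for all $\ell \geq 0$ by using $X_a$ for $\Rg_a$, with
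$B_0(e)$ empty. The steps on classical particles remain valid, since $X_e$ is obtained
from $(X_i,\xi_i)$ by a channel. Hence $\cS \leq F(\Rg) \leq F_0(\Rg)$.
\end{proof}

Given an edge $e$, let $\theta$ be the automorphism of $\A \otimes \A$ exchanging the
two copies of $R_e$. With $V = V_e \otimes 1 + 1 \otimes V_e$, put
$W_e = \theta(V) - V$. This is the change of energy when the two copies of $e$ are
crossed.

\begin{Lemma}\label{lem-kms}
(a) Let $\omega$ be KMS for $1 \otimes H + |1\rangle\langle1| \otimes W$ on
$M_2 \otimes \A^{\otimes l}$, with $W$ local and $H$ acting on each factor. Then its
diagonal blocks satisfy $\omega_1 = \omega_0^W$, and $\omega_0$ is KMS for $H$.

(b) If $\rho\in\I$ is KMS and $(\rho \otimes \rho)^{W_e} = (\rho \otimes \rho) \circ \theta$
for every $e$, then $\rho$ is a Bethe state.

(c) A Bethe state satisfies
$\cS(\rho) - \beta \cdot \rho(h) = \sum_e \ln z_e - \sum_i \ln z_i$.
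\end{Lemma}

\begin{proof}[Proof of lemma \ref{lem-kms}]
(a) Removing $|1\rangle\langle1| \otimes W$ gives a KMS functional for a dynamics
which fixes $M_2$. It thus has the form $\tr \otimes\, \omega'$. Restoring the
perturbation by \eqref{dyson} gives the blocks $\omega'$ and $\omega'^{W}$.

(b) Put $\omega = \rho^{-V_e}$. The hypothesis reads
$(\omega \otimes \omega)^{\theta(V)} = ((\omega \otimes \omega) \circ \theta)^{\theta(V)}$,
so $\omega \otimes \omega$ is $\theta$-invariant. Evaluating on $xy \otimes 1$, with
$x$ in $L_e$ and $y$ in $R_e$, gives $\omega(xy)\,\omega(1) = \omega(x)\,\omega(y)$.

(c) Each half-tree occurs once at an edge and once at a vertex. The terms involving
$\ln \omega_{X^r}$ therefore cancel in
\[
 \cS_r(\rho) = \sum_e D\big(\rho_{B_r(e)} \,\|\, \omega_{L_e^r} \otimes \omega_{R_e^r}\big)
 - \sum_i D\Big(\rho_{B_r(i)} \,\Big\|\, \tr_i \otimes \bigotimes_X \omega_{X^r}\Big).
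\]
By \eqref{edge} and \eqref{vertex}, the relative entropy at $a$ tends to
$\ln z_a - \rho(V_a)$. Finally $\sum_i \rho(V_i) - \sum_e \rho(V_e) = \beta \cdot \rho(h)$,
because $A$ has one more vertex than edges.
\end{proof}

Next let $\rho$ be a Bethe state, with GNS space $\Hs$, vector $\psi$ and conjugation
$J$. Each region $B$ has a \emph{mirror} $\tilde B$, whose algebra is the conjugate by
$J$ of that of $B$. A finite region and its mirror have the same entropy. Let $\Hs_X$
be the GNS space of the message $\omega_X$, on which $X$ and $\tilde X$ act. As
perturbations preserve the GNS space and $J$, equations \eqref{edge} and
\eqref{vertex} give equivariant factorisations
\begin{equation}\label{factor}
 \Hs = \Hs_{L_e} \otimes \Hs_{R_e}
 = Q_i \otimes \tilde Q_i \otimes \bigotimes_{X \text{ branch at } i} \Hs_X ,
\end{equation}
where $Q_i$ is the spin at $i$. By \eqref{bp} they are compatible: the second arises
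from the first by splitting the factor which contains $i$. Let $\tau_e$ be the reduced
density operator of $\psi$ on $\Hs_{R_e}$. Its entropy is the reflected entropy of
\cite{DF}.

\begin{Lemma}\label{lem-mirror}
For a Bethe state $S(\tau_e)$ is finite, and as $r \to \infty$
\[
 \eta_r(e) = 2 S(\tau_e) - I(\tilde L_e^r : \Hs_{R_e}) - I(\tilde R_e^r : \Hs_{L_e}) \longrightarrow 0 .
\]
\end{Lemma}

\begin{proof}[Proof of lemma \ref{lem-mirror}]
Drop the index $e$. Up to normalisation, $\psi$ is the series \eqref{dyson} for
$\omega_L \otimes \omega_R$ and $V_e$. Here $\Delta$ is a tensor product and $V_e$ is a
finite sum of tensor products, so the $k$-th integrand has Schmidt rank at most $C^k$.
Differentiating it in $t_l$ replaces one factor $V_e$ by its commutator with the
Hamiltonian, which is local. These derivatives thus have norm at most $C^k$.

Keep the terms with $k \leq N$ and round each $t_l$ down to a multiple of $2^{-N}$.
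This approximates $\psi$ within $O(2^{-N})$ by a vector of Schmidt rank $\e^{O(N^2)}$.
The eigenvalues $\tau_1 \geq \tau_2 \geq \dots$ of $\tau$ beyond this rank therefore
sum to $O(4^{-N})$. It follows that $\sum_s \tau_s \ln s$ is finite, and so is $S(\tau)$.

Let $\mathcal M$ be the von Neumann algebra of $L$ on $\Hs_L$. The vector $\psi$
induces faithful states $\varphi$ on $\mathcal M$ and $\varphi'$ on $\mathcal M'$. Let
$\delta = d\varphi / d\varphi'$ be their spatial derivative \cite[ch.~4]{OP}. Since
$J = J_L \otimes J_R$ fixes $\psi$, the conjugation $J_L$ exchanges $\varphi$ and
$\varphi'$. Thus $J_L \delta J_L = d\varphi'/d\varphi = \delta^{-1}$, and the law of
$\ln \delta$ in $\psi$ is symmetric.

The commutant of $\mathcal M \otimes B(\Hs_R)$ is $\mathcal M'$, and
$d(\varphi \otimes \tau)/d\varphi' = \delta \otimes \tau$. By the definition of
relative entropy \cite[ch.~5]{OP},
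\[
 I(L : \Hs_R) = -\langle \psi, \ln(\delta \otimes \tau)\, \psi \rangle ,
\]
where the positive part of the logarithm is integrable. As $\ln \tau$ is integrable,
so is the positive part of $\ln \delta$. By symmetry $\ln\delta$ has mean zero, whence
$I(L : \Hs_R) = S(\tau)$. Therefore $I(\tilde L^r : \Hs_R) = I(L^r : \Hs_R)$ increases
to $S(\tau)$. The same holds with $L$ and $R$ exchanged.
\end{proof}

The last lemma replaces the classical matching of equal types. It is a form of
port-based teleportation \cite{IH} in which all ports are used, proved by the
hierarchy method for mean-field limits \cite{Spohn}. Take $2m$ copies of a unit vector
$\psi \in \Hs_L \otimes \Hs_R$. In $m$ of them call the factor $\Hs_R$ a \emph{tail
port}, and in the others call the factor $\Hs_L$ a \emph{head port}. For a port $a$,
let $a^*$ be the other factor of its copy.

\begin{Lemma}\label{lem-match}
For $\eps > 0$ and all large $m$, there is a measurement of the ports whose outcome is
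a bijection $\sigma$ from tail ports to head ports, with the following properties. It
is covariant under permutations of either kind of port. Conditionally on
$\sigma(a) = b$, the state of $a^* b^*$ is within $\eps$ of $\psi$ in trace norm.
\end{Lemma}

\begin{proof}[Proof of lemma \ref{lem-match}]
Write $\psi = \sum_s \sqrt{\tau_s}\, |s\rangle|s\rangle$ with $\tau_s>0$. Let $P$
project either factor on its first $\chi$ Schmidt vectors. Put
$w = \sum_{s \leq \chi} \tau_s^{-1/2} |s\rangle|s\rangle$ and $W = |w\rangle\langle w|$.
Run the quantum jump process in which every pair $(a,b)$ of unmatched tail and head
ports has the jump operator $m^{-1/2} \langle w|_{ab}$. A jump matches $a$ with $b$ and
removes both. At time $t_0$, match the remaining ports uniformly at random. This
measurement is covariant.

For a set $U$ of ports, let $\gamma_U(t)$ be the subnormalised state of the
corresponding copies on the event that all of $U$ is unmatched at time $t$. Pairs
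disjoint from $U$ do not affect it. By symmetry between the other ports,
\[
 \frac{d}{dt}\gamma_U = -\frac12 \sum_{a \in U} \tr_{bb^*} \{W_{ab}, \gamma_{U \cup b}\}
 + O(|U|^2/m),
\]
where $b \notin U$ is any port of the kind opposite to $a$. Put $y = 1/(1+t)$ and
$\psi_t = (\sqrt y\, P + 1 - P)\psi$. The partial expectation of $W_{ab}$ in the vector
$\psi_t$ of $bb^*$ is $yP_a$, and $\dot\psi_t = -\frac y2 P\psi_t$. So the products
$|\psi_t\rangle\langle\psi_t|^{\otimes U}$ solve these equations without the error term.

Let $d_k(t) \leq 2$ be the upper limit, as $m \to \infty$, of the largest trace norm of
$\gamma_U(t) - |\psi_t\rangle\langle\psi_t|^{\otimes U}$ for $|U| = k$. If all $d_k$
vanish at $t'$, then $d_k(t) \leq k\|W\| \int_{t'}^t d_{k+1}$. Iterating $l$ times gives
$d_k(t) \leq 2\binom{k+l-1}{l} (\|W\|(t-t'))^l$, which tends to $0$ when
$\|W\|(t-t') < 1$. Hence all $d_k$ vanish at all times.

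The event $\sigma(a) = b$ has probability $1/m$. The conditional state of $a^*b^*$
thus dominates $\int_0^{t_0} \langle w|\gamma_{\{a,b\}}(t)|w\rangle\,dt$. This operator
tends to $\frac{t_0}{1+t_0} |P\psi\rangle\langle P\psi|$, and it remains to choose
$\chi$ and $t_0$ large.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-quad}(a)]
Let $\rho$ be a maximiser, $\beta = \nabla\Psi(\rho(h))$ and $e \in K_1$. On
$M_2 \otimes \A \otimes \A$, whose first factor we call the \emph{control}, consider
\[
 \varrho = \tfrac12 (\rho \otimes \rho) \oplus \tfrac12 (\rho \otimes \rho)\circ\theta,
 \qquad
 \mathbf H = H \otimes 1 + 1 \otimes H + |1\rangle\langle1| \otimes W_e .
\]
By lemma \ref{lem-kms} it suffices to show that $\varrho$ is KMS for $\mathbf H$. Both
are invariant under the exchange $\iota$ of the two copies of $\A$.

Let $\Lambda$ consist of the control and both copies of some $B_k(e)$. Let $\mathcal E$
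be a channel on $\Lambda$ commuting with $\iota$. It changes the entropy of
$\varrho_\Lambda$ by some $\Delta S$. It changes the energy by $\beta \cdot \Delta u$,
where $\Delta u \in \R^d$ collects the finitely many affected terms. We claim that
\begin{equation}\label{stable}
 \Delta S \leq \beta \cdot \Delta u .
\end{equation}
We may assume that $\mathcal E$ ends by dephasing the control, since this keeps
$\Delta u$ and does not lower $\Delta S$.

\emph{A rewired state.} Form a graph $K'$ from two copies of $K$ by subdividing both
copies of $e$ with a common midpoint. Call the lifts of this midpoint to the covering
tree $T'$ \emph{switches}. Mark the switches independently with a small probability.
Give each marked switch a uniform control bit, and each other switch the control $0$.
Control $0$ joins the two tails at a switch to their own heads, and control $1$ crosses
them. The spins of $T'$ then split into \emph{sheets}, each a copy of $T$. Let $\mu$ be
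the state in which, given marks and controls, the sheets carry independent copies of
$\rho$.

A switch is \emph{active} if it is marked and no other marked switch lies within a fixed
distance, large compared with $k$ and $A$. Let $\lambda>0$ be the probability of being
active. The surroundings of an active switch $v$ are in the state $\varrho$, and contain
a copy $\Lambda_v$ of $\Lambda$. Applying $\mathcal E$ to all these disjoint copies gives
a state $\mu'$, whose controls define new sheets.

Let $\rho'$ be the mean state of the new sheet through a given vertex. The two copies of
$K$ give the same result, by symmetry. The two wires through a switch may be listed by
their tails or by their heads, so the mean states of balls are consistent across $e$, as
they are across the other edges. Hence $\rho' \in \I$. Interaction terms meeting no
active $\Lambda_v$ are unchanged, so counting terms per fundamental domain gives
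\begin{equation}\label{du}
 2\rho'(h) = 2\rho(h) + \lambda \Delta u .
\end{equation}

\emph{Its entropy.} Let $\cS'$ be the Bethe-Kikuchi entropy over $K'$, marks and controls
included. Let $S_0$ be the joint entropy of one mark and its control under $\mu$. We show
\begin{equation}\label{three}
 \cS'(\mu) = S_0 + 2\cS(\rho), \qquad
 \cS'(\mu') \geq \cS'(\mu) + \lambda \Delta S, \qquad
 \cS'(\mu') \leq S_0 + 2\cS(\rho').
\end{equation}

Take marks and controls as the field $\xi$. Let $\Rg^r$ assign to each spin the subtree
of $T'$ spanned by the ball of radius $r$ around it in its sheet. The bag of a switch
then consists of two copies of $B_r(e)$, and each of its four edges carries one of them.
Thus $F(\Rg^r) = S_0 + 2\cS_r(\rho)$ for $\mu$. Now extend the subtree of a spin to a
vertex outside the span of its sheet. All spins of that sheet in the bag of this vertex
come through the same edge, so the change \eqref{step} is zero by independence. For large
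$r$, such steps enlarge $\Rg^r$ beyond any given decomposition. This proves the first
relation.

For the third, apply lemma \ref{lem-bags}(b) to $\mu'$ and $\Rg^r$, identifying each ball
of a sheet with the corresponding ball of $T$. The two copies of $B_r(e)$ at a switch are
labelled by their tails. By subadditivity the switch contributes at most
$S_0 + 2S(\rho'_{B_r(e)})$, because a uniform control has maximal entropy. Hence
$\cS'(\mu') \leq S_0 + 2\cS_r(\rho')$ for every $r$.

For the second, take only the marks as $\xi$. Dilate $\mathcal E$ to an isometry from
$\Lambda_v$ to $\Lambda_v E_v$, with $E_v$ in a fixed pure state at inactive switches.
This gives an extension $\mu''$ of $\mu'$. Every decomposition can be enlarged so that
all particles of an active $\Lambda_v E_v$ share one subtree. For such decompositions
$\mu$ and $\mu''$ have the same $F$, so $\cS'(\mu'') = \cS'(\mu)$. Next take a
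decomposition for $\mu'$ whose bag at each active $v$ contains $\Lambda_v$, and put $E_v$
in the bag of $v$ only. By strong subadditivity, this raises $F$ by at most
$\lambda S(E_v | \Lambda_v) = -\lambda \Delta S$. Taking the infimum proves the second
relation.

By \eqref{three}, maximality and \eqref{du},
\[
 \tfrac\lambda2 \Delta S \leq \cS(\rho') - \cS(\rho) \leq \Psi(\rho'(h)) - \Psi(\rho(h))
 = \tfrac\lambda2\, \beta \cdot \Delta u + O(\lambda^2).
\]
Letting the marking probability tend to zero proves \eqref{stable}.

\emph{The KMS condition.} The rest is the usual passage from local stability to
equilibrium \cite{Sewell}; see \cite{Shriver} for a classical counterpart on trees. The
matrix $\varrho_\Lambda$ is invertible. Otherwise depolarising with probability $t$ would
gain entropy of order $t \ln(1/t)$ at an energy cost $O(t)$.

Take $\mathcal E = \exp t(\mathcal L + \iota \mathcal L \iota)$ for a Lindblad generator
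$\mathcal L$ on $\Lambda$, and differentiate \eqref{stable} at $t = 0$. The two summands
contribute equally. Hamiltonian generators of either sign give $\varrho([\mathbf H,y]) = 0$
for all local $y$, so that $\varrho(x^*[\mathbf H,x])$ is real. Let $p_a$ be the eigenvalues
of $\varrho_\Lambda$. The generator with the single jump operator $x$ gives
\[
 \varrho(x^*[\mathbf H,x]) \geq \sum_{a,b} |x_{ba}|^2\, p_a \ln(p_a/p_b).
\]
As $p_a \ln(p_a/p_b) \geq (1+t)p_a - \e^t p_b$ for every real $t$, this implies \eqref{eeb}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-quad}(b), upper bound]
We estimate $\Zn_{n-1}/\Zn_n$, following the scheme of Aizenman, Sims and Starr \cite{ASS}.

\emph{Local limits.} For $k \leq n/2\ell$, the mean number of sets of $k$ disjoint cycles
of length at most $\ell$ in a uniform cover is at most $C_\ell^k/k!$. Weighting covers by
$\tr \e^{-\Phi_\pi}/\Zn_n$ multiplies probabilities by $\e^{O(n)}$. Weighted covers thus
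have $o(n)$ short cycles, with probability tending to one. Add independent uniform charts
$\phi_1,\phi_2,\dots$ to the randomness. With probability tending to one, finitely many of
them are injective with disjoint images on any given ball. Norm estimates below hold on
such events.

Along a subsequence of any given sequence, the functionals
$x \mapsto \Zn_n^{-1} \E \tr (\e^{-\Phi_\pi} \phi(x))$ converge to a symmetric state on
$\A^{\otimes \N}$, where $\phi$ applies $\phi_k$ to the $k$-th factor. We use the quantum
de Finetti theorem in the following form \cite{FLV}. For a separable unital
$C^*$-algebra $\mathcal B$, a positive functional on $\mathcal B \otimes \A^{\otimes \N}$
which is symmetric in the factors $\A$ equals
$\int \varphi_\rho \otimes \rho^{\otimes \N} d\nu(\rho)$, with a unique measure $\nu$ and
almost surely unique states $\varphi_\rho$ on $\mathcal B$. Our limit is therefore
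$\int \rho^{\otimes \N} d\nu(\rho)$. It is invariant under $G$ in each factor separately,
so $\int |\rho(y - gy)|^2 d\nu = 0$ and $\nu$ is carried by $\I$.

A density is an average over a fresh chart, so $\bar y_\pi$ becomes the function
$\rho \mapsto \rho(y)$ in the limit. For a polynomial $P$ in such functions, write $P_\pi$
for the same polynomial in the densities, in any order. Put
$\beta(\rho) = \nabla\Psi(\rho(h))$.

\emph{Local modifications.} Let $\Phi'$ be self-adjoint and depend on
$\pi,\phi_1,\dots,\phi_l$. Assume that $\|\Phi' - \Phi_\pi\|$ is always bounded, and that
$\Phi' - \Phi_\pi = \sum_k P^k_\pi\, \phi(W^k) + o(1)$ for finitely many real polynomials
$P^k$ and local self-adjoint $W^k \in \A^{\otimes l}$. Put $W(\rho) = \sum_k P^k(\rho) W^k$.
We claim that $\nu$-almost every $\rho$ is KMS at $\beta(\rho)$, and that for local $x$
\begin{equation}\label{surgery}
 \Zn_n^{-1}\, \E \tr\big(\e^{-\Phi'} P_\pi\, \phi(x)\big) \longrightarrow
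 \int P(\rho)\, (\rho^{\otimes l})^{W(\rho)}(x)\, d\nu(\rho).
\end{equation}

Indeed, add a control and form $\mathbf\Phi = \Phi_\pi \oplus \Phi'$. Any limit of the
functionals $\Zn_n^{-1} \E \tr (\e^{-\mathbf\Phi} \phi(\cdot))$ has the de Finetti form,
with $\mathcal B = M_2 \otimes \A^{\otimes l}$ and some measure $\nu'$. For local
$x \in \mathcal B$, the commutator $[\mathbf\Phi, P_\pi \phi(x)]$ becomes in the limit
\[
 P(\rho)\, \big[H + |1\rangle\langle1| \otimes W(\rho),\, x\big] + (\mathcal D P)(\rho)\, x .
\]
Here $H$ is taken at $\beta(\rho)$, and $\mathcal D$ is the derivation sending $\rho(y)$ to
$\rho([H,y])$. Inequality \eqref{eeb} holds for $\e^{-\mathbf\Phi}$ and the operator
$P_\pi \phi(x)$. It is linear, so it passes to the mean and to the limit.

With $x = 1$ and $t = 0$ it gives $\int \overline P\, \mathcal D P\, d\nu' \geq 0$. Since
$\overline{\mathcal D P} = -\mathcal D \overline P$, replacing $P$ by $\overline P$ shows
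that this integral vanishes. By polarisation, $\mathcal D P = 0$ almost everywhere. For
general $x$ we are left with \eqref{eeb} for $\varphi_\rho$, integrated against
$|P|^2 d\nu'$. Polynomials are dense in the continuous functions, and countably many
$(x,t)$ suffice. Hence almost every $\varphi_\rho$ is KMS for
$H + |1\rangle\langle1| \otimes W(\rho)$. The first block of $\varphi_\rho\, d\nu'$ is
$\rho^{\otimes l} d\nu$, so lemma \ref{lem-kms}(a) proves the claim.

\emph{Crossing two edges.} Let $\pi'$ be obtained by exchanging the heads of $\phi_1(e)$
and $\phi_2(e)$, and take $\Phi' = \Phi_{\pi'}$. Then $W(\rho) = W_e$. Keeping the images of
the tail fixed, this is a measure-preserving involution on covers with two charts. It
replaces $\phi(x)$ by $\phi(\theta x)$ and changes densities by $O(1/n)$. So
\eqref{surgery} gives $(\rho \otimes \rho)^{W_e} = (\rho \otimes \rho) \circ \theta$ almost
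everywhere. By lemma \ref{lem-kms}(b), almost every $\rho$ is a Bethe state.

\emph{Removing vertices.} Take one chart $\phi_i$ for each $i \in \Om$ and delete the
vertices $\phi_i(i)$. For each $e$, join the two neighbours which have lost an edge over
$e$, if there are any. The result $\pi'$ is a uniform cover of degree $n-1$. Let $\Phi'$ be
$\Phi_{\pi'}$, acting trivially on the deleted spins, so that
$\E \tr \e^{-\Phi'} = q \Zn_{n-1}$. Expanding $(n-1)\Psi(\bar h_{\pi'})$ gives
\[
 W(\rho) = \beta \cdot \rho(h) - \Psi(\rho(h)) - \sum_i V_i + \sum_e V_e ,
\]
where $V_i$ acts in the $i$-th copy of $T$ and $V_e$ acts across the new edge over $e$. By
\eqref{vertex}, removing the $V_i$ leaves $\prod_i z_i$ times a product of traces and
messages. By \eqref{edge}, adding $V_e$ turns $\omega_{L_e} \otimes \omega_{R_e}$ into
$\rho/z_e$. With lemma \ref{lem-kms}(c), formula \eqref{surgery} now yields
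\[
 \frac{\Zn_{n-1}}{\Zn_n} \longrightarrow \int \e^{\Psi(\rho(h)) - \cS(\rho)}\, d\nu(\rho)
 \;\geq\; \e^{-M(\Psi)} .
\]
The initial sequence was arbitrary, so $\limsup \frac1n \ln \Zn_n \leq M(\Psi)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-quad}(b), lower bound]
Let $\rho$ be a maximiser. By part (a) it is a Bethe state. We start from vertices attached
to their own half-trees, and trade the half-trees for edges step by step. The idea of
interpolating between such reservoirs and true interactions is borrowed from Guerra
\cite{Guerra}.

Fix $r$, then $\eps$, then $m$ as in lemma \ref{lem-match} for all $e\in K_1$. Below,
$o(1)$ tends to zero when $n \to \infty$ and then $\eps \to 0$, with $r$ fixed. Removing
vertices as above shows that $\ln(\Zn_n/\Zn_{n-1})$ is bounded, so we may assume that $m$
divides $n$.

\emph{A measured cover.} Give each vertex $v = (i,s)$ its own copy of $\psi$, factorised at
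$i$ as in \eqref{factor}. It holds a spin $Q_v$, a mirror $\tilde Q_v$, and one port $\Hs_X$
for each branch. For each $e$, deal the $n$ tail ports and $n$ head ports uniformly into
\emph{buckets} of $m$ ports of each kind. A family $\boldsymbol\sigma$ of matchings, one per
bucket, defines a cover. Uniform matchings would define a uniform cover. We choose them
instead by applying lemma \ref{lem-match} in each bucket.

Let $Q$ denote all the spins. Jensen's inequality and the Gibbs variational principle give
\begin{equation}\label{gibbs}
 \ln \Zn_n \;\geq\; \E_{\rm deal}\big[\, S(\boldsymbol\sigma, Q) - \langle \Phi_\pi \rangle \,\big]
 - |K_1| \frac nm \ln m! \,,
\end{equation}
where $\langle\cdot\rangle$ is the expectation in the measured state. The incidence graph of
vertices and buckets has bounded degree and, on average, $O(1)$ cycles of any bounded
length. Vertices and buckets near these cycles contribute $O(1)$ to the estimates below, and
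we ignore them.

\emph{Local states.} Measurements in different buckets commute, so we may perform them in
the order in which we explore the cover from a vertex. Crossing a bucket from a port $a$
means measuring the bucket, keeping the vertex matched with $a$, and discarding the other
new vertices. This is a channel on $a$. By lemma \ref{lem-match} and the compatibility in
\eqref{factor}, it moves $\psi$ by at most $\eps$. Channels contract the trace norm, so we
obtain:
\begin{itemize}
\item[$(*)$] After $k$ crossings, the mean state of the explored vertices, with their
mirrors and remaining ports, is within $k\eps$ of $\psi$.
\end{itemize}
Explorations of disjoint parts of the incidence graph are independent. Therefore each
$\bar h^j_\pi$ has mean $\rho(h^j) + o(1)$ and variance $O(1/n)$, and
$\langle \Phi_\pi \rangle = n(\Psi(\rho(h)) + o(1))$.

\emph{Entropy.} In a port $a = \Hs_X$, let $\Theta_a$ and $\tilde\Theta_a$ be the
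finite-dimensional tensor factors $X^r$ and $\tilde X^r$. Measure the buckets one at a time.
We follow the entropy of the system made of $Q$, the outcomes so far, and the $\Theta_a$ of
all unmeasured ports. It starts at $n \sum_i S(\rho_{B_r(i)})$ and ends at
$S(\boldsymbol\sigma,Q)$.

Consider a bucket over $e$, with outcome $\sigma$. Let $\Theta$ collect the $\Theta_a$ of its
ports, and let $N$ be the rest of the system. Measuring it changes the entropy by
\begin{equation}\label{incr}
 S(\sigma | N) - S(\Theta | N).
\end{equation}

For each port $a$ of the bucket, explore from its vertex away from the bucket. Follow the
matchings already made, and stop at unmeasured ports. Collecting spins and parts of the
$\Theta$ registers met in this way gives a copy $O_a$ of $L_e^r$ if $a$ is a tail port, and
of $R_e^r$ if $a$ is a head port. Collecting their mirrors gives $\tilde O_a$. The register
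$O_a$ is obtained from $N$ by a channel. The registers $\tilde O_a$ lie outside $N$, and
extracting them only reads classical outcomes. The triples $(a,O_a,\tilde O_a)$ are
independent, and by $(*)$ each is within $o(1)$ of the corresponding marginal of $\psi$.

Write $S_L$, $S_R$, $S_e$ for the entropies of $\rho$ on $L_e^r$, $R_e^r$, $B_r(e)$. Strong
subadditivity and data processing give
\begin{equation}\label{gain}
 S(\Theta | N) \leq \sum_a S(\Theta_a | O_a) = m\,\big(2S_e - S_L - S_R + o(1)\big).
\end{equation}

To bound $S(\sigma|N)$ from below, we use that $N$ does not contain the mirrors. Purify the
state of each pair $(a,\tilde O_a)$ by a system $Y_a$. Then $Y = (Y_a)$ purifies their joint
state, so $N$ is obtained from $Y$ by a channel. By covariance $\sigma$ is uniform. Hence
\begin{equation}\label{cost}
 S(\sigma | N) \geq S(\sigma | Y) = \ln m! - S(Y) + S(Y | \sigma).
\end{equation}
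Each port has entropy exactly $S(\tau_e)$, which is finite by lemma \ref{lem-mirror}. The
Alicki-Fannes bound then gives
\begin{equation}\label{SY}
 S(Y) = \sum_a \big(S(\tau_e) + S(\tilde O_a | a)\big) = m\,\big(S_L + S_R + \eta_r(e) + o(1)\big).
\end{equation}
Let $\tilde O$ collect the $\tilde O_a$. Since $S(Y \tilde O | \sigma) \geq 0$, strong
subadditivity gives
\[
 S(Y | \sigma) \;\geq\; -S(\tilde O | Y\sigma) \;\geq\;
 -\sum_{a \text{ tail}} S\big(\tilde O_a \tilde O_{\sigma(a)} \,\big|\, Y_a Y_{\sigma(a)}, \sigma(a)\big).
\]
The system $\tilde O_a Y_a$ purifies the port $a$, so it is an isometric copy of $a^*$. Given
$\sigma(a) = b$, lemma \ref{lem-match} shows that $\tilde O_a Y_a \tilde O_b Y_b$ is within
$\eps$ of a pure state. By $(*)$, its marginal on $\tilde O_a \tilde O_b$ has entropy
$S_e + o(1)$. The Alicki-Fannes bound thus gives
\begin{equation}\label{SYs}
 S(Y | \sigma) \geq m\,(S_e - o(1)).
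\end{equation}

By \eqref{gain}--\eqref{SYs}, the change \eqref{incr} is at least
$\ln m! - m\,(S_e + \eta_r(e) + o(1))$, uniformly in the bucket. Summing over buckets and
inserting in \eqref{gibbs},
\[
 \liminf_{n \to \infty} \frac1n \ln \Zn_n \;\geq\; \cS_r(\rho) - \sum_e \eta_r(e) - \Psi(\rho(h)).
\]
By lemma \ref{lem-mirror}, the right side tends to $M(\Psi)$ as $r \to \infty$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-count}]
By lemma \ref{lem-bags}, $s_r(u)$ is non-increasing and at least $s(u)$. Suppose that its
limit is finite. A subsequence of maximisers then converges on every ball to some
$\rho \in \I$ with $\rho(h) = u$. Monotonicity and continuity give
$\cS_k(\rho) \geq \lim_r s_r(u)$ for each $k$. So $s_r(u) \to s(u)$.

Put $\Psi_\kappa(u') = \kappa |u' - u|^2$. Since $\cS$ is upper semicontinuous and bounded
above on the compact set $\I$, the value $M(\Psi_\kappa)$ decreases to $s(u)$ as
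$\kappa \to \infty$. The spectral theorem gives
\[
 \e^{-n\kappa\eps} N_\pi(h,u,\eps) \;\leq\; \tr \e^{-n\Psi_\kappa(\bar h_\pi)}
 \;\leq\; N_\pi(h,u,\eps) + q^n \e^{-n\kappa\eps}.
\]
Take means and apply theorem \ref{thm-quad}(b). The first inequality gives the upper bound,
by letting $\eps \to 0$ and then $\kappa \to \infty$. When $s(u)$ is finite, the second gives
the lower bound, by choosing $\kappa$ with $\ln q - \kappa\eps < s(u)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm-state}]
Every family $h$ satisfies $s(\rho(h)) \geq \cS(\rho)$. If $h$ spans the algebras of all
$B_r(i)$ for $i\in\Om$, then also $s(\rho(h)) \leq \cS_r(\rho)$. Theorem \ref{thm-count}
gives the formula.

For such an $h$, let $\rho'$ attain $M(\Psi_\kappa)$ with $u = \rho(h)$. It is a Bethe state,
and
\[
 \cS(\rho) + \kappa\,|\rho'(h) - \rho(h)|^2 \leq \cS(\rho') \leq \ln q .
\]
If $\cS(\rho)$ is finite, then $\rho' \to \rho$ weakly when $r \to \infty$ and $\kappa$ grows
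fast enough. The entropies converge by this inequality and upper semicontinuity.
\end{proof}

\section{Conclusion}

The theorems give a meaning to the degenerate relationship between energy and temperature
observed in \cite{Peltre}. Taking $\kappa = 0$ in theorem \ref{thm-quad} shows that the
annealed free energy is the Legendre transform of $s$, so it only determines the concave hull
of $s$. Suppose now that $s$ is finite near $u$ and twice differentiable there. Some
paraboloid $\Psi$ then touches its graph from above at $u$. By theorem \ref{thm-quad}(a),
every solution of problem \ref{pb-tree} is a Bethe state at $\beta = \nabla s(u)$, whether or
not $s$ is concave. Several energies may thus share one temperature, and each of these
equilibria counts states in the sense of theorem \ref{thm-count}.

Concavity does fail. Take one vertex of spin $\frac12$ with $k \geq 2$ loops, whose covers are
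random $2k$-regular graphs. Prescribe the three components of the magnetisation $\mathbf m$,
with $|\mathbf m|\leq1$, and require the singlet projector to have mean zero on each edge.
This is the ground energy of the Heisenberg ferromagnet. Admissible states are supported on
symmetric tensors. The entropy of a subtree is therefore a function $g(N) \leq \ln(N+1)$ of
its size. It is concave and non-negative, hence non-decreasing.

If $g$ is bounded, then $\cS = -(k-1) \lim g \leq -(k-1)\,g(1)$. Equality holds for a mixture
of two opposite aligned states. If $g$ is unbounded, then $a_r = g(|B_r(e)|)$ tends to
infinity and is $O(r)$, so that $\cS_r \leq a_{r+1} - k a_r$ forces $\cS = -\infty$. Writing
$\rho_{\mathbf m}$ for the state of one spin,
\[
 s(\mathbf m, 0) = -(k-1)\, S(\rho_{\mathbf m}).
\]
This function is strictly convex, while its concave hull is zero.

When $s_r(u) < 0$ for some $r$, theorem \ref{thm-count} and Markov's inequality show that a
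typical cover has $N_\pi(h,u,\eps)=0$ for small $\eps$. When $s(u) \geq 0$, the typical
dimension may be smaller than the mean, and we do not determine it. We also give no rate for
the convergence of $s_r$. Finally, the proof realises every invariant state of finite entropy
as a local limit of states on finite covers. We do not know whether the same is true when
$\cS(\rho) = -\infty$.

\end{document}
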